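\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\nil}{\mathbf 0}
\newcommand{\defs}{\mathcal D}
\newcommand{\cond}[3]{\m{if}\,#1\,\m{then}\,#2\,\m{else}\,#3}
\newcommand{\call}[2]{#1\langle #2\rangle}
\newcommand{\start}{\mathbin{\m{start}}}
\newcommand{\born}{\m{born}\,}
\newcommand{\pn}{\m{pn}}
\newcommand{\fn}{\m{fn}}
\newcommand{\pt}{\m{pt}}
\newcommand{\epp}[1]{\llbracket #1\rrbracket}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\halt}{\blacksquare}
\newcommand{\idle}{{\uparrow}}
\newcommand{\smallpar}[1]{\smallskip\noindent\textbf{\textit{#1.}}}

\begin{document}
\pagestyle{plain}

\title{Complete Endpoint Projection for Choreographies with General Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The correctness theorem for Endpoint Projection, which compiles a choreography to its processes, assumes that the branches of every conditional can be merged syntactically. We replace this assumption with an exact one for the synchronous Procedural Choreographies of Cruz-Filipe and Montesi, a language with general recursion, parametric procedures, process spawning and name mobility.

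Our projection is total and merges at runtime, in polynomial time per action. It is correct for every program satisfying a condition called coherence. For trim programs (a syntactic condition that excludes dead code), coherence is also necessary for any network at all to realise the program. Coherence is $\Pi^0_1$-complete, but it is decidable on a class containing all tail-recursive programs and all trim programs covered by the original theorem. Merging cannot be moved back to compile time: realisability in the original process calculus is $\Sigma^0_2$-complete, and no algorithm finds a realisation in that calculus whenever one exists.
\end{abstract}

\section{Introduction}\label{sec:intro}

A choreography describes a concurrent system by listing the communications among its processes, and EndPoint Projection (EPP) turns it into one program per process~\cite{CHY12}. Cruz-Filipe and Montesi~\cite{CM16} extended this method to Procedural Choreographies (PC). In PC, procedures take processes as parameters, calls need not be in tail position, and processes can be created and introduced to each other at runtime. Their main result, the EPP Theorem, says that a typable and \emph{projectable} choreography runs in lockstep with its projection, a network in the calculus of Procedural Processes (PP).

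Projectability is a syntactic condition. When one process evaluates a conditional, the code of every other process is obtained by merging its code for the two branches. This is possible only if the two agree, apart from the labels that they offer to receive. Recent EPP theorems for languages with procedures or spawning keep a hypothesis of this kind~\cite{QPM26,SZHC26}.

A projection is \emph{complete} if it is correct whenever some implementation is. Complete projections are known for finite-state protocols~\cite{LSWZ23,LS26}. For infinite-state protocols with a fixed set of participants there is an exact semantic criterion, but synthesis depends on determinising the local behaviours~\cite{LSWZ25}. In PC the participants are unbounded in number, and their behaviours are given by pushdown automata, which cannot in general be determinised. We construct a complete projection for PC, identify the programs on which it is correct, and prove that no complete projection can have PP as its target.

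\begin{example}\label{ex:commit}
A client \texttt{p} opens nested transactions at a server \texttt{q}. It decides at the outset whether to commit, but says so only at the innermost level.
{\small
\begin{verbatim}
Commit(p,q) = if p.more then p -> q[more]; Commit<p,q>; q.ack -> p
                        else p -> q[commit]
Abort(p,q)  = if p.more then p -> q[more]; Abort<p,q>; p.undo -> q
                        else p -> q[abort]

if p.ok then Commit<p,q> else Abort<p,q>
\end{verbatim}}
\noindent The server always knows what to do. It counts the labels \texttt{more}, and then either sends or receives that many messages. Yet the program is not projectable, because calls to different procedures do not merge. In fact, no PP network realises it (Example~\ref{ex:nopp}).
\end{example}

The example suggests that a process should keep track of all positions in the choreography that are consistent with what it has seen. Our projection does this.

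\subsection{Contributions}

\smallpar{An Exact EPP Theorem}
We define a total projection and a condition on programs, coherence (\S~\ref{sec:epp}). The projection of a coherent program runs in lockstep with it and is deadlock-free. It adds no messages, and no data to existing messages. Conversely, a trim program that has any realisation, even an uncomputable one, is coherent, and we describe all its realisations (Theorem~\ref{thm:epp}). Coherence is strictly weaker than the hypotheses of the original theorem (Theorem~\ref{thm:cons}).

\smallpar{Algorithms}
A projected process computes its next actions in time polynomial in the length of its history (Theorem~\ref{thm:poly}). Coherence is decidable when each process can infer the depth of its call stack up to a bounded error (Theorem~\ref{thm:dec}). Spawning and name mobility are unrestricted in both results.

\smallpar{Limits of Compile-Time Merging}
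Coherence is $\Pi^0_1$-complete (Theorem~\ref{thm:pi1}). Having a realisation in PP is strictly harder, namely $\Sigma^0_2$-complete (Theorem~\ref{thm:sigma2}). Consequently, every algorithm that projects into PP fails on some program that has a PP realisation (Corollary~\ref{cor:noepp}).

\section{Procedural Choreographies (PC)}\label{sec:pc}

We recall the synchronous language of~\cite{CM16}, with labels on its reductions.

\smallpar{Syntax}
Choreographies $C$, instructions $I$ and actions $\eta$ are given by
\begin{align*}
C &::= \nil \mid I;C \qquad\qquad I ::= \eta \mid \cond{p.e}{C_1}{C_2} \mid \call X{\tilde p}\\
\eta &::= p.e\to q.f \mid p\to q[l] \mid p\start q \mid p\!:q\leftrightarrow r\,.
\end{align*}
In the four actions, respectively, $p$ sends the value of $e$ to $q$, which processes it with $f$; selects the label $l$ at $q$; creates $q$; and tells $q$ and $r$ each other's names. The action $p\start q$ binds $q$ in the rest of its sequence. We leave its type annotation implicit. The names in one action are distinct, as are the arguments of one call. We work up to renaming of bound names, and $C;C'$ is concatenation without capture. We write $\pn(I)$ for the names in $I$ and $\fn(C)$ for the free names of $C$.

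A \emph{program} $P=\langle\defs,C_0\rangle$ has a finite set $\defs$ of definitions $X(\tilde q)=C_X$. The parameters $\tilde q$ are exactly the free names of $C_X$, and $C_X$ does not begin with a call. Procedures unreachable from $C_0$ in the call graph are discarded. The names in $\fn(C_0)$ are \emph{initial}.

\smallpar{Semantics}
The preorder $\preceq$ is generated by the rules in Figure~\ref{fig:cong}, where $\equiv$ stands for both directions. The rules apply to any segment of any sequence in a choreography, provided that no name is captured or leaves its scope.

\begin{figure}[t]
\footnotesize
\[
\begin{array}{l@{\quad}l}
\textsc{Unfold} & \call X{\tilde p}\preceq C_X[\tilde p/\tilde q]\\[.6ex]
\textsc{Swap} & I;I'\equiv I';I\qquad\text{if }\pn(I)\cap\pn(I')=\emptyset\\[.6ex]
\textsc{Out} & \cond{p.e}{(I;C_1)}{(I;C_2)}\equiv I;\cond{p.e}{C_1}{C_2}\qquad\text{if }p\notin\pn(I)\\[.6ex]
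\textsc{Distr} & (\cond{p.e}{C_1}{C_2});C\equiv\cond{p.e}{(C_1;C)}{(C_2;C)}\\[.6ex]
\textsc{Cond} & \cond{p.e}{(\cond{q.e'}{C_1}{C_2})}{(\cond{q.e'}{C_3}{C_4})}\equiv{}\\
& \cond{q.e'}{(\cond{p.e}{C_1}{C_3})}{(\cond{p.e}{C_2}{C_4})}\qquad\text{if }p\neq q
\end{array}
\]
\caption{Procedural Choreographies, Structural Precongruence.}
\label{fig:cong}
\end{figure}

An \emph{event} $\mu$ is an action $\eta$ or a test $p.e{:}i$ with $i\in\{1,2\}$. In every case, the process written $p$ is its \emph{initiator}. Its \emph{participants} $\pt(\mu)$ are the names in it, except for a name being created. Transitions are defined as follows.
\begin{itemize}
\item $C\step\eta C'$ if $C\preceq\eta;D$ and $D\preceq C'$.
\item $C\step{p.e:i}C'$ if $C\preceq(\cond{p.e}{D_1}{D_2});D$ and $D_i;D\preceq C'$.
\end{itemize}
A process \emph{exists} after a word of events if it is initial or is started in that word. A \emph{trace} is a word in which the participants of each event already exist, and each started process does not. An \emph{execution} $C_0\step wC$ is a sequence of transitions whose word $w$ is a trace. For empty $w$, it means $C_0\preceq C$.

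\begin{remark}[Stores and connections]\label{rem:store}
The reductions in~\cite{CM16} also carry a store and a connection graph. For typable programs, their only effect is to select the outcome of each test. Events determine how the store changes, so a lockstep correspondence between labelled transitions yields one for every store. Like merging, we treat both outcomes of every test as possible.
\end{remark}

\smallpar{Trim programs}
The procedures that \emph{can finish} form the least set containing $X$ whenever some path through $C_X$ calls only procedures in the set. A call to $X$ is \emph{finishing} if $X$ and all procedures reachable from it can finish. A parameter is a \emph{dummy} if the process playing it can never reach an action or test of its own inside the procedure; \S~\ref{sec:proj} makes this precise.

\begin{definition}[Trimness]
A program is \emph{trim} if it has no dummy parameters, and every call in $C_0$ or in a procedure body is finishing or shares no name with the instructions that follow it there (including those after enclosing conditionals).
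\end{definition}

For instance, a program without dummies is trim if all its procedures can finish, or if all its calls are in tail position. Trim programs may also run any number of non-terminating procedures side by side. We use trimness only to prove necessity.

\section{Synthesising Process Implementations}\label{sec:epp}

Completeness should not depend on the syntax of a process language, so we first define networks by their behaviour.

\subsection{Networks}

\smallpar{Histories}
A participant $r$ sees an event $\mu$ as the \emph{local action} $\mu|_r$ given below.
\[
\begin{array}{l|@{\quad}c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\mu & p.e\to q.f & p\to q[l] & p\!:q\leftrightarrow r & p\start q & p.e{:}i\\\hline
\mu|_p & q!e & q\oplus l & q!!r & \m{start}\,q & e{:}i\\
\mu|_q & p?f & p\&l & p??r & & \\
\mu|_r & & & p??q & &
\end{array}
\]
There is one more local action, $\born q$. The \emph{history} $h_r(w)$ of a process after a trace $w$ is defined by induction. Initially, $h_p(\varepsilon)=\born p$. An event $\mu$ appends $\mu|_r$ to the history of each participant $r$, and leaves the other histories unchanged. If $\mu$ is $p\start q$, then $h_q(w\mu)=h_p(w)\cdot\born q$. Thus the code that a parent gives to its child may depend on everything that the parent has seen.

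Two local actions are \emph{compatible}, written $a\asymp b$, if they are equal or lie together in one of the sets
\[
\{p\&l\mid l\text{ a label}\},\quad \{p??r\mid r\text{ a name}\},\quad \{e{:}1,e{:}2\},\quad\{\m{start}\,q,\born q\mid q\text{ a name}\}.
\]
Compatible actions are outcomes of the same local instruction.

\begin{definition}[Network]
A \emph{network} $N$ is a set of non-empty words of local actions that is closed under non-empty prefixes and contains $\born p$ for each initial $p$. It \emph{admits} a trace $w$ if $h_r(w)\in N$ for every $r$ that exists after $w$. It is \emph{sequential} if $ha,hb\in N$ implies $a\asymp b$. A word of $N$ is \emph{final} in $N$ if it has no proper extension in $N$.
\end{definition}

\begin{definition}[Realisation]
A network $N$ \emph{implements} $P$ if, for every execution $C_0\step wC$ and every trace $w\mu$:
\begin{itemize}
\item (Completeness) if $C\step\mu C'$ for some $C'$, then $N$ admits $w\mu$;
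\item (Soundness) if $N$ admits $w\mu$, then $C\step\mu C'$ for some $C'$.
\end{itemize}
It \emph{realises} $P$ if it is moreover sequential and \emph{leaves no orphans}: whenever $C_0\step wC$ and an existing process $r$ is not in $\fn(C)$, the history $h_r(w)$ is final in $N$.
\end{definition}

The first part says that the pairs $(C,w)$ form a strong bisimulation. The second says that each process executes one instruction at a time, and has terminated once the choreography no longer mentions it.

\smallpar{Procedural Processes}
A PP behaviour~\cite{CM16} is a sequence of instructions
\[
q!e,\ \ p?f,\ \ q\oplus l,\ \ p\&\{l_i:B_i\}_i,\ \ q!!r,\ \ p??r,\ \ \m{start}\,q\triangleright B,\ \ \cond e{B_1}{B_2},\ \ \call X{\tilde p}.
\]
A PP network gives a behaviour to each initial process and has finitely many procedure definitions. Calls unfold silently. A branching or conditional continues with the chosen branch, followed by the rest of the sequence. The instruction $p??r$ binds $r$. The instruction $\m{start}\,q\triangleright B$ performs $\m{start}\,q$ in the parent, and $\born q$ followed by $B$ in the child. The words performed in this way form a sequential network.

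\subsection{EndPoint Projection (EPP)}\label{sec:proj}

\smallpar{Views}
A \emph{configuration} $(r,C)$ consists of an \emph{observer} $r$ and a choreography. Figure~\ref{fig:local} defines its steps, where $\tau$ is silent. A \emph{run} is a sequence of steps. When a run passes a binder, it instantiates it with an arbitrary \emph{new} name: one that did not exist when the run began and has not been chosen since.

\begin{figure}[t]
\footnotesize
\[
\begin{array}{l@{\quad}l@{\quad}l}
\textsc{Act} & (r,\eta;C)\step{\eta|_r}(r,C) & r\in\pt(\eta)\\
\textsc{Child} & (r,r\start q;C)\step{\born q}(q,C)\\
\textsc{Test} & (r,(\cond{r.e}{C_1}{C_2});C)\step{e:i}(r,C_i;C)\\
\textsc{Merge} & (r,(\cond{p.e}{C_1}{C_2});C)\step\tau(r,C_i;C) & p\neq r\\
\textsc{Call} & (r,\call X{\tilde p};C)\step\tau(r,C_X[\tilde p/\tilde q];C) & r\in\tilde p\\
\textsc{Skip} & (r,I;C)\step\tau(r,C) & I\text{ an action or call},\ r\notin\pn(I)
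\end{array}
\]
\caption{Procedural Choreographies, Local Steps.}
\label{fig:local}
\end{figure}

An argument $r$ of $\call X{\tilde p}$, and the corresponding parameter, is a \emph{dummy} if every run from $(r,\call X{\tilde p})$ is silent. A configuration $(r,C)$ is \emph{stopped} if $C=\nil$ or $C$ begins with a call in which $r$ is a dummy. The set $V(r,C)$ of \emph{views} contains, for each finite run from $(r,C)$:
\begin{itemize}
\item the word $u$ of local actions that the run performs;
\item $u\halt$, if its last configuration is stopped;
\item $u\idle$, if its last configuration has an infinite silent run.
\end{itemize}
We let $V(P)$ be the union of the sets $\born p\cdot V(p,C_0)$ over all initial $p$.

\begin{definition}[EPP]
The projection $\epp P$ is the network of all words in $V(P)$ that end in neither $\halt$ nor $\idle$.
\end{definition}

Rule \textsc{Merge} takes the place of the merge operator. A projected process follows both branches of a conditional that it does not evaluate, for as long as both agree with its history.

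\smallpar{Coherence}
Two things can go wrong. A process may be unable to tell which instruction comes next. Alternatively, all participants of an event may be ready for it while the choreography still holds it behind a loop. The next definition excludes both.

\begin{definition}[Coherence]
A program $P$ is \emph{coherent} if the following hold.
\begin{description}
\item[(K1)] If $ha\in\epp P$, then $h\halt\notin V(P)$, and $a\asymp b$ for every $hb\in\epp P$.
\item[(K2)] Let $X(\tilde q)$ be a procedure and $\mu$ an event with $\pt(\mu)\subseteq\tilde q$. If $\mu|_r\in V(r,\call X{\tilde q})$ for all $r\in\pt(\mu)$, then $\idle\notin V(r,\call X{\tilde q})$ for all $r\in\pt(\mu)$.
\end{description}
\end{definition}

Coherence refers only to runs of single observers. It involves neither interleavings nor the rules in Figure~\ref{fig:cong}.

\begin{example}\label{ex:poll}
The program in Example~\ref{ex:commit} is coherent. So is a call to the following procedure, which is not projectable either.
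{\small
\begin{verbatim}
Poll(p,q,r) = if p.done then p -> q[stop]; p.result -> r
                        else p -> q[again]; Poll<p,q,r>
\end{verbatim}}
\noindent Suppose that the result is instead sent to \texttt{r} by a fourth parameter \texttt{s}. Then (K1) still holds, but (K2) fails, as \texttt{s} and \texttt{r} could communicate before the loop ends.
\end{example}

\smallpar{Properties}
We can now state the main result. All proofs are in the Appendix.

\begin{theorem}[Exact EPP Theorem]\label{thm:epp}
Let $P$ be a program.
\begin{enumerate}
\item If $P$ is coherent, then $\epp P$ realises $P$. So does every sequential network $N\supseteq\epp P$ in which the final words of $\epp P$ remain final.
\item If $P$ is trim and a network $N$ realises $P$, then $P$ is coherent and $N$ has the form described in (1).
\item If $P$ is trim and some network, sequential or not, implements $P$, then $\epp P$ implements $P$.
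\end{enumerate}
In particular, a trim program is realisable iff it is coherent, iff its projection realises it.
\end{theorem}

\begin{corollary}[Deadlock-freedom]\label{cor:df}
Let $P$ be coherent, and let $\epp P$ admit $w$. Then either all histories $h_r(w)$ are final, or $\epp P$ admits some trace $w\mu$.
\end{corollary}

The hypothesis of (1) is weaker than that of the original theorem, and strictly so by Example~\ref{ex:poll}.

\begin{theorem}\label{thm:cons}
Every program that is typable and projectable in the sense of~\cite{CM16}, whether trim or not, is coherent.
\end{theorem}

\begin{remark}[Dead code]
Part (2) fails without trimness. Consider
\[
\call{\m{Loop}}{p,q};\ \cond{p.e}{(p.e'\to r.f)}{\nil}\,,\quad\text{where }\m{Loop}(p,q)=p\to q[z];\call{\m{Loop}}{p,q}.
\]
Here (K1) fails at $r$. However, the conditional is never executed, so there is a realisation in which $r$ does nothing.
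\end{remark}

\section{Executing and Checking Projections}\label{sec:alg}

A history can be consistent with infinitely many configurations, containing any number of names. Nevertheless, projected processes can be executed efficiently.

\begin{theorem}\label{thm:poly}
From a program $P$ one can construct an algorithm that decides, in time polynomial in $|h|$, which of $h$, $h\halt$ and $h\idle$ belong to $V(P)$.
\end{theorem}

The polynomial depends on $P$. A local action contains at most two names, so a process has $O(|h|^2)$ candidate actions, up to the choice of new names. It finds its next actions by testing each of them.

We turn to checking coherence. The choreography reached by a run is a concatenation of \emph{frames}: what remains of $C_0$ and of each body unfolded so far. The \emph{depth} of the run is the number of frames in which its current observer is free. A program has \emph{bounded drift} if there is a $k$ such that the depths of any two runs yielding the same word of $\epp P$ differ by at most $k$. The depth itself may be unbounded, as in Example~\ref{ex:commit}, where $k=1$.

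\begin{theorem}\label{thm:dec}
There is an algorithm that decides coherence for programs of bounded drift, without being given the bound. These programs include all tail-recursive ones, and all projectable ones without dummies.
\end{theorem}

By Theorem~\ref{thm:epp}, this algorithm decides realisability for trim programs of bounded drift.

\section{Limits of Compile-Time Merging}\label{sec:limits}

Call a program \emph{binary} if it is trim, has two initial processes, and contains no starts or introductions. Our lower bounds already hold for binary programs. The first shows that Theorem~\ref{thm:dec} needs a restriction, and that no recursively enumerable condition can replace coherence in Theorem~\ref{thm:epp}.

\begin{theorem}\label{thm:pi1}
Coherence is $\Pi^0_1$-complete. It is $\Pi^0_1$-hard for binary programs.
\end{theorem}

Next, a complete projection has to go beyond PP.

\begin{example}\label{ex:nopp}
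Suppose that a PP network realises Example~\ref{ex:commit}. After $n$ labels \texttt{more}, the server is at a branching, followed by some behaviour $B$. By Theorem~\ref{thm:epp}, it performs exactly $n$ sends after \texttt{commit} and exactly $n$ receives after \texttt{abort}. Each of the two branches therefore performs finitely many actions. The branches come from a finite set determined by the network, so their numbers of actions are bounded independently of $n$. For large $n$, the behaviour $B$ must then begin with both a send and a receive, which is impossible.
\end{example}

One might still hope for a better merge operator that succeeds on all programs that do have a PP realisation. This is impossible too.

\begin{theorem}\label{thm:sigma2}
Whether a binary program is realised by some PP network is $\Sigma^0_2$-complete. It remains $\Sigma^0_2$-hard if the program is promised to be coherent.
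\end{theorem}

\begin{corollary}[No complete EPP into PP]\label{cor:noepp}
No partial computable function returns a PP realisation for every binary program that has one, even if it may diverge or return anything on all other programs.
\end{corollary}

\section{Discussion, Future and Related Work}\label{sec:related}

\smallpar{Choreographic Programming}
The language and the theorem that we strengthen are from~\cite{CM16}, and merging is from~\cite{CHY12}. Later partial projections cover nondeterminism and asynchrony~\cite{QPM26}, and forking in a higher-order language~\cite{SZHC26}. The closest proof method is that of Acclavio, Manara, Montesi and Qin~\cite{AMMQ26}. They give choreographies a semantics local to each process and reconstruct the global semantics from it, and our local steps play the same role. Their language is tail-recursive, with a fixed set of processes, and their theorem assumes projectability. The proof-theoretic projection of~\cite{AMMP26} accepts loops like the one in Example~\ref{ex:poll}, and is also confined to tail recursion.

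\smallpar{Realisability}
Part (3) of Theorem~\ref{thm:epp} adapts a known principle: if a specification has an implementation, then the one built from its local traces is correct~\cite{AEY03,LSWZ23,LS26}. Postponing a choice until it becomes observable is the delayed choice of Baeten and Mauw~\cite{BM94}. Coinductive merging, as in~\cite{PY26}, handles regular protocols.

Li, Stutz, Wies and Zufferey~\cite{LSWZ25} characterise the asynchronous implementability of infinite-state protocols by coherence conditions, and we borrow their term. Their protocols have fixed participants and sender-driven choice. Theorem~\ref{thm:epp} also has to handle spawning, mobility and events that overtake unfinished calls, the last of which gives rise to (K2). For synchronous finite-state protocols, realisability is decidable with three participants and undecidable with five~\cite{LS26}. In Theorem~\ref{thm:pi1}, recursion makes two enough. Process creation has also been studied for message sequence charts, with finite-control automata as implementations~\cite{BCHKS13}.

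\smallpar{Pushdown Automata}
Theorem~\ref{thm:dec} combines Valiant's parallel stacking~\cite{V73} with summaries for pushdown systems over names, as in~\cite{BFQ07,MRT17}. Bounded drift relaxes the height-determinism of~\cite{NS07}. Behaviours in PP are essentially simple grammars~\cite{KH66}, so Theorem~\ref{thm:sigma2} concerns a separation problem. Its proof starts from Hartmanis's encoding of computations~\cite{H67}, and from the step counter used by Szymanski and Williams to show that regular separability is undecidable~\cite{SW76}. To reach $\Sigma^0_2$, we arrange that a default separator errs only on halting computations, and can be repaired exactly when there are finitely many of them.

\smallpar{Limitations}
Our results concern the synchronous semantics. We have not proved a counterpart of the asynchronous EPP Theorem of~\cite{CM16}. Necessity is relative to uninterpreted guards (Remark~\ref{rem:store}), so an incoherent program may still be implementable for a particular store. The exact complexity of the problem in Theorem~\ref{thm:dec} is open.

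\begin{thebibliography}{99}
\bibitem{AMMP26} M.~Acclavio, G.~Manara, F.~Montesi, M.~Peressotti. Two sides of the same proof: extraction and projection in choreographic programming. arXiv:2610.29736, 2026.
\bibitem{AMMQ26} M.~Acclavio, G.~Manara, F.~Montesi, X.~Qin. Choreographic programming: a semantic approach. arXiv:2607.23793, 2026.
\bibitem{AEY03} R.~Alur, K.~Etessami, M.~Yannakakis. Inference of message sequence charts. \emph{IEEE Trans.\ Software Eng.} 29(7), 2003.
\bibitem{BM94} J.~Baeten, S.~Mauw. Delayed choice: an operator for joining message sequence charts. \emph{FORTE}, 1994.
\bibitem{BCHKS13} B.~Bollig, A.~Cyriac, L.~H\'elou\"et, A.~Kara, T.~Schwentick. Dynamic communicating automata and branching high-level MSCs. \emph{LATA}, 2013.
\bibitem{BEM97} A.~Bouajjani, J.~Esparza, O.~Maler. Reachability analysis of pushdown automata: application to model-checking. \emph{CONCUR}, 1997.
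\bibitem{BFQ07} A.~Bouajjani, S.~Fratani, S.~Qadeer. Context-bounded analysis of multithreaded programs with dynamic linked structures. \emph{CAV}, 2007.
\bibitem{CHY12} M.~Carbone, K.~Honda, N.~Yoshida. Structured communication-centered programming for web services. \emph{ACM TOPLAS} 34(2), 2012.
\bibitem{CM16} L.~Cruz-Filipe, F.~Montesi. A language for the declarative composition of concurrent protocols. arXiv:1602.03729, 2016.
\bibitem{H67} J.~Hartmanis. Context-free languages and Turing machine computations. \emph{Proc.\ Symp.\ Appl.\ Math.} 19, 1967.
\bibitem{HU79} J.~Hopcroft, J.~Ullman. \emph{Introduction to Automata Theory, Languages, and Computation}. Addison-Wesley, 1979.
\bibitem{KH66} A.~Korenjak, J.~Hopcroft. Simple deterministic languages. \emph{SWAT}, 1966.
\bibitem{LS26} E.~Li, F.~Stutz. Global protocols under rendezvous synchrony: from realizability to type checking. arXiv:2602.09197, 2026.
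\bibitem{LSWZ23} E.~Li, F.~Stutz, T.~Wies, D.~Zufferey. Complete multiparty session type projection with automata. \emph{CAV}, 2023.
\bibitem{LSWZ25} E.~Li, F.~Stutz, T.~Wies, D.~Zufferey. Characterizing implementability of global protocols with infinite states and data. \emph{OOPSLA}, 2025.
\bibitem{MRT17} A.~Murawski, S.~Ramsay, N.~Tzevelekos. Reachability in pushdown register automata. \emph{J.\ Comput.\ Syst.\ Sci.} 87, 2017.
\bibitem{NS07} D.~Nowotka, J.~Srba. Height-deterministic pushdown automata. \emph{MFCS}, 2007.
\bibitem{PY26} K.~Pischke, N.~Yoshida. Top-down = bottom-up: sound and complete characterisations of liveness by multiparty global protocols. arXiv:2607.21489, 2026.
\bibitem{QPM26} X.~Qin, M.~Peressotti, F.~Montesi. A principled approach to concurrency, nondeterminism, and asynchrony in choreographies. arXiv:2611.24649, 2026.
\bibitem{SZHC26} A.~Samuelson, Z.~Zou, A.~K.~Hirsch, E.~Cecchetti. Step in Tine: forking processes in functional choreographies. arXiv:2605.23031, 2026.
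\bibitem{S87} R.~Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.
\bibitem{SW76} T.~Szymanski, J.~Williams. Noncanonical extensions of bottom-up parsing techniques. \emph{SIAM J.\ Comput.} 5(2), 1976.
\bibitem{V73} L.~Valiant. \emph{Decision Procedures for Families of Deterministic Pushdown Automata}. PhD thesis, University of Warwick, 1973.
\end{thebibliography}

\appendix
\section{Detailed definitions and proofs}

\subsection{EndPoint Projection}

When $C_0\step wC$, the new names in a run from $(r,C)$ avoid all processes that exist after $w$. We use two observations.
\begin{description}
\item[(O1)] If $s\notin\pn(I)$, then a run with observer $s$ crosses $I$ in finitely many silent steps, and is not stopped before it leaves $I$.
\item[(O2)] If $s\in\fn(C)$, follow a path through $C$ to an occurrence of $s$. This gives a silent run to the first action, test or call on that path that involves $s$. Hence, inside $C$, the observer $s$ can silently reach either a visible step or a call in which it is a dummy. In particular, unfolding a call in which $s$ is a dummy leads silently to another such call, and so on forever.
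\end{description}

\begin{lemma}[Invariance]\label{lem:inv}
If $C\preceq C'$, then $V(r,C)=V(r,C')$.
\end{lemma}
\begin{proof}
Consider one rule applied to one segment. A run enters that segment at most once, say with observer $s$. It suffices to check that both sides give the same words and markers inside the segment, and the same words and observers on leaving it.

For \textsc{Swap}, the observer $s$ and its descendants created in the segment occur in at most one of the two instructions, and (O1) applies to the other. For \textsc{Out}, if $s=p$, then (O1) applies to $I$. Otherwise $p$ is never the observer in the segment, so the choice of branch is silent and can be made before or after $I$. For \textsc{Cond}, at least one of the two choices is silent, so their order is irrelevant. For \textsc{Distr}, both sides have the same steps.

For \textsc{Unfold}, if $s\notin\tilde p$, then (O1) applies to both sides. Otherwise the only step from the call is its unfolding. A marker $\halt$ contributed by the call itself is also contributed by its body, by (O2).\qed
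\end{proof}

\begin{lemma}[Residuals]\label{lem:res}
If $C_0\step wC$ and $r$ exists after $w$, then $h_r(w)\cdot V(r,C)\subseteq V(P)$. In particular, $\epp P$ admits $w$.
\end{lemma}
\begin{proof}
By induction on $w$. Lemma~\ref{lem:inv} gives the base case, and reduces the inductive step to a transition $D\step\mu D'$ that consumes the first instruction of $D$. If $r\in\pt(\mu)$, then $\mu|_r\cdot V(r,D')\subseteq V(r,D)$ by \textsc{Act} or \textsc{Test}. If $\mu$ is $p\start r$, then $\born r\cdot V(r,D')\subseteq V(p,D)$ by \textsc{Child}. Otherwise $V(r,D')\subseteq V(r,D)$ by \textsc{Skip} or \textsc{Merge}. In each case, the prefix matches the change in the history.\qed
\end{proof}

The next lemma turns readiness of the individual participants into a global transition.

\begin{lemma}[Enabling]\label{lem:enable}
Assume (K2). Let $C_0\step wC$, let $w\mu$ be a trace, and put $R=\pt(\mu)$. Suppose that, for each $r\in R$, we have $\halt\notin V(r,C)$, and $a\asymp\mu|_r$ for every local action $a\in V(r,C)$. Then $C$ has a transition labelled $\mu$.
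\end{lemma}
\begin{proof}
Write $D\leadsto D'$ if $D'$ is obtained from $D$ in one of three ways:
\begin{itemize}
\item removing a leading action or call that mentions no member of $R$;
\item unfolding a leading call that has an argument in $R$;
\item choosing a branch of a leading conditional evaluated outside $R$.
\end{itemize}
Binders receive new names that do not occur in $\mu$. We prove four claims, in which $D$ is any choreography with $C\leadsto^*D$.

\smallskip\noindent
(a) \emph{Let $r\in R$. If $D=\nil$, or the leading action, test or call of $D$ involves $r$, then $(r,C)$ reaches $(r,D)$ silently.}

The observer $r$ copies the $\leadsto$ steps, except that it skips the unfolded calls that do not have $r$ as an argument. The body of such a call does not mention $r$, so the $\leadsto$ sequence has left that body by the time it reaches $D$.

\smallskip\noindent
(b) \emph{If $D$ has no $\leadsto$ step, then it begins with $\mu$.} For a test $p.e{:}i$, this means a conditional on $p.e$. For a start, it is meant up to the bound name.

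By (a), $D\neq\nil$. So $D$ begins with an event $\nu$ that has a participant $r\in R$, and $\nu|_r\asymp\mu|_r$ by (a). Hence $\nu$ and $\mu$ are of the same kind and have the same initiator $p$. Applying (a) to $p$ gives $\nu|_p\asymp\mu|_p$. This determines $\nu$, up to the outcome of a test or the name created, except for the receiving function of a value communication. That function is determined by applying (a) to the receiver.

\smallskip\noindent
(c) \emph{If $D$ begins with a call that has an argument in $R$, then all members of $R$ are arguments, and $\leadsto$ leads from $D$ to an occurrence of $\mu$ inside that call.}

We use induction on the number of arguments in $R$. Let $s$ be one of them. By (a), $s$ is not a dummy, so it has a silent run inside the call to an action or test of its own. Copy this run with $\leadsto$ for as long as possible. The copy cannot be interrupted by a skipped call with an argument in $R$. Indeed, such a call omits $s$, so it has fewer arguments in $R$, and the induction hypothesis would make $s$ one of them. The copy therefore ends, inside the call, at an action or test involving $R$. By (b), this is $\mu$. Its participants existed before the call, so they are all arguments.

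\smallskip\noindent
(d) \emph{There is no infinite $\leadsto$ sequence from $C$.}

By (c), every $\leadsto$ sequence from $C$ is a silent run of each $r\in R$. Since $C$ is finite, an infinite sequence would unfold some call $\call X{\tilde p}$ of $C$ and never leave it. Then $\idle\in V(r,\call X{\tilde p})$ for all $r\in R$. By (c), also $\mu|_r\in V(r,\call X{\tilde p})$ for all $r\in R$. Renaming the arguments to the parameters contradicts (K2).

\smallskip
Up to the choice of new names, $\leadsto$ is finitely branching. By (d) and K\"onig's lemma, the sequences from $C$ have bounded length. We show, by induction on the length of a longest sequence from $D$, that
\[
D\preceq\eta;D'\ \text{ if }\mu=\eta,\qquad D\preceq\cond{p.e}{D_1}{D_2}\ \text{ if }\mu=p.e{:}i,
\]
for suitable $D'$, $D_1$ and $D_2$. The base case is (b), together with \textsc{Distr} for tests. If the first step is an unfolding, use \textsc{Unfold}. If it removes an instruction, apply the induction hypothesis to the continuation, and then \textsc{Swap} for an action or \textsc{Out} for a test. If it chooses a branch, apply \textsc{Distr}, then the induction hypothesis to both branches, and then \textsc{Out} for an action or \textsc{Cond} for a test. Taking $D=C$ proves the lemma.\qed
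\end{proof}

For necessity, we must show that every view occurs in an execution. A \emph{walk} is a finite sequence of steps, each of which removes a leading action or call, unfolds a leading call, or chooses a branch of a leading conditional. Binders receive new names. Every finite run is a walk.

\begin{lemma}[Feasibility]\label{lem:feas}
Let $P$ be trim. For every walk from $C_0$ to $D$ there is an execution $C_0\step wD;E$ for some $E$. If the walk is a run from $(p,C_0)$ to $(r,D)$ performing $u$, then we can ensure that $h_r(w)=\born p\cdot u$ and $r\notin\fn(E)$.
\end{lemma}
\begin{proof}
Throughout a walk, each non-finishing call shares no name with the instructions that follow it. Only unfolding could break this property. The body of a finishing call contains only finishing calls. The body of any other call mentions only its arguments and bound names, none of which occur in the continuation. Within a body, the property holds by trimness and because arguments are distinct.

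We build the execution along the walk, starting with $E=\nil$. We execute each removed action, execute each test with the chosen outcome, and match each unfolding by \textsc{Unfold}. When the walk removes a finishing call, we execute that call to its end. This is possible by induction on the definition of ``can finish'', and we give the processes that it creates names not used in the walk. When the walk removes any other call, we move that call past the rest of the current choreography with \textsc{Swap} and add it to $E$.

In a run, the current observer is not an argument of a removed call, and later observers have not yet been created. Hence the current observer never occurs in $E$, and its history grows exactly by the visible steps of the run.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:epp}]
(1) By (K1), $\epp P$ is sequential, so it suffices to treat a general $N$ as in the statement. Let $C_0\step wC$. Completeness follows from Lemma~\ref{lem:res}.

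For Soundness, let $N$ admit $w\mu$, and let $r\in\pt(\mu)$ and $h=h_r(w)$. Then $h\in\epp P$ by Lemma~\ref{lem:res}, and $h\cdot\mu|_r\in N$. So $h$ is not final in $\epp P$, and (K1) and Lemma~\ref{lem:res} give $\halt\notin V(r,C)$. If $a\in V(r,C)$ is a local action, then $ha\in\epp P\subseteq N$, so $a\asymp\mu|_r$ by sequentiality. Lemma~\ref{lem:enable} now applies.

Finally, if $r\notin\fn(C)$, then $\halt\in V(r,C)$ by (O1). By Lemma~\ref{lem:res} and (K1), $h_r(w)$ is final in $\epp P$, and hence in $N$.

\smallskip
(3) An implementation $N$ admits the trace of every execution, so $\epp P\subseteq N$ by Lemma~\ref{lem:feas}. Thus $\epp P$ inherits Soundness from $N$. Completeness is Lemma~\ref{lem:res}.

\smallskip
(2) As in (3), $\epp P\subseteq N$, so $\epp P$ is sequential. Suppose that $h\halt\in V(P)$, or that $h$ is final in $\epp P$. There are no dummies, so some run yielding $h$ ends in $(r,D)$ with $r\notin\fn(D)$; in the second case this uses (O2). Lemma~\ref{lem:feas} gives an execution after which $r$ has history $h$ and is not free in the choreography. As $N$ leaves no orphans, $h$ is final in $N$. This proves (K1), and shows that $N$ has the stated form.

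For (K2), let $X$ and $\mu$ satisfy its premise. Since $X$ is reachable in the call graph, some walk leads to a choreography $\call X{\tilde p};D$. Lemma~\ref{lem:feas} gives $C_0\step wC$ with $C=\call X{\tilde p};D;E$. Rename the parameters in $\mu$ to $\tilde p$, choosing a new name for the child if $\mu$ is a start. Then $\mu|_r\in V(r,C)$ for all $r\in\pt(\mu)$, and $\born q\in V(p,C)$ if $\mu$ is $p\start q$. By Lemma~\ref{lem:res}, $\epp P$ admits $w\mu$, and so does $N$. By Soundness, $C\preceq C'$ for some $C'$ that begins with $\mu$. For $r\in\pt(\mu)$, the configuration $(r,C')$ has no silent step. Lemma~\ref{lem:inv} gives $\idle\notin V(r,C)$, so $\idle\notin V(r,\call X{\tilde p})$.\qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:df}]
By Soundness and induction on $w$, there is an execution $C_0\step wC$. Bodies do not begin with calls, so either $C\preceq\nil$ or $C$ has a transition. In the first case all histories are final, as there are no orphans. In the second, Completeness applies.\qed
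\end{proof}

\paragraph{The original projection.}
We recall the facts about the behaviour projection $\pi_r(C)$ of~\cite{CM16} that we need. Read a behaviour as a finite tree, by copying continuations into branches. Write $B\sqsubseteq B'$ if $B$ results from deleting some, but not all, branches of branchings in $B'$.
\begin{itemize}
\item $\pi_r$ keeps the local actions and conditionals of $r$. For $r\start q;C$, it gives the child the behaviour $\pi_q(C)$.
\item A call $\call X{\tilde p}$ with $r=p_i$ becomes $\call{X_i}{\tilde p}$, where $X_i$ has body $\pi_{q_i}(C_X)$.
\item Other actions and calls are erased.
\item Any other conditional becomes the merge of the projections of its branches. When the merge is defined, it is an upper bound of both for $\sqsubseteq$.
\end{itemize}
The projection of a choreography is independent of $\defs$, so merging does not unfold calls. A program is projectable if all these merges are defined. We fix names for its binders that make this so. By structural induction, $\pi_r(C)=\nil$ iff $r\notin\fn(C)$.

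The type system tracks a graph of connections, which initially involves only initial names. It requires an edge from each process to every process that it communicates with. It adds an edge at $r$ only at a start or introduction that involves $r$, possibly inside a call. By induction along a run of a typable program, each neighbour of the observer is therefore initial or occurs in the history. The same then holds for every name in the next local action, except for a name being received or created.

\begin{proof}[Theorem~\ref{thm:cons}]
Every run from $(p,C_0)$ is tracked by a run of $\pi_p(C_0)$, in such a way that the projection of each frame is $\sqsubseteq$ the corresponding PP frame. Indeed, \textsc{Skip} and \textsc{Merge} preserve this relation without a PP step, and every other step is mirrored. Here we treat the PP run formally, identifying each bound name by its spelling and by the unfolding that produced it.

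The PP run is determined by the labels received, the outcomes of tests, and the choices between $\m{start}$ and $\m{born}$. So two runs with the same history are tracked by the same PP run, up to trailing unfoldings. They give the same actual name to each formal name that is initial or has occurred in the history. By typability, their next actions are compatible.

If a run reaches $\nil$, then the PP run has terminated. If it has an infinite silent continuation, then the PP run unfolds forever; by (O2), this covers dummy calls. In both cases, no run with that history has a next action. This proves (K1). The same argument, starting from $(r,\call X{\tilde q})$, shows that $V(r,\call X{\tilde q})$ cannot contain both $\idle$ and a local action. This proves (K2).\qed
\end{proof}

\subsection{Executing and checking projections}

\paragraph{The local machine.}
We implement runs with a stack, choosing names only when they become visible. A stack symbol represents a frame in which the observer is free. It records:
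\begin{itemize}
\item a remainder of $C_0$ or of a procedure body, of which there are finitely many;
\item the variable that denotes the observer;
\item for each variable in scope, its name, or the mark $\star$ if that name is neither initial nor in the history;
\item \emph{links} from its variables to the variables of the next frame down that denote the same processes.
\end{itemize}
The machine follows Figure~\ref{fig:local} on its top frame. A skipped binder gets the value $\star$. When a visible step mentions variables marked $\star$, they get distinct names that are neither initial nor in the history so far. A call pushes a frame whose parameters copy the values of the arguments and are linked to them.

A frame in which the observer is no longer free is removed at once. Its values are first copied along its links. If it has just made a call, the callee's links are composed with its own. At a \textsc{Child} step, the new observer occurs in no lower frame, so the lower frames are sealed off by a bottom marker that is never popped. A stack with no frame above the marker stands for $\nil$.

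This machine produces the same views as the runs, and its height above the marker is the depth. Removing frames is harmless by (O1). Names pass between frames only as arguments, and arguments are distinct, so chains of links record exactly which variables denote the same process. Copying on removal therefore keeps the top frame up to date. Finally, different instances of binders have different, otherwise arbitrary names. Choosing a name when it first appears is thus equivalent to choosing it at the binder. Each step reads only the top two frames.

\begin{proof}[Theorem~\ref{thm:poly}]
Restrict the machine to runs that perform a prefix of $h$, and keep the position in $h$ and the top frame in the control state. A mark $\star$ can now be replaced only by a non-initial name whose first occurrence in $h$ is at the current position. If frames have at most $m$ variables, there are $O(|h|^m)$ frames. We obtain an ordinary pushdown system of polynomial size.

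For pushdown systems, it is decidable in polynomial time whether a set of control states is reachable, and whether some run visits it infinitely often~\cite{BEM97}. Now $h\in V(P)$ iff the last position is reachable, and $h\idle\in V(P)$ iff some infinite run reaches and stays at that position. Also, $h\halt\in V(P)$ iff the last position is reachable with no frame left, or at a call in which the observer is a dummy. The dummies can be computed beforehand, by applying the first test to each $\call X{\tilde q}$ and each of the finitely many candidate first actions.\qed
\end{proof}

Applied to the programs with main choreography $\call X{\tilde q}$, Theorem~\ref{thm:poly} also shows that (K2) is decidable, since only finitely many events need to be checked up to renaming.

To decide (K1), we use \emph{name pushdown systems}. Their states and stack symbols consist of a tag from a finite set and a tuple of names of bounded length. A rule $(s,\gamma)\to(s_0,\gamma_1\cdots\gamma_j)$, with $j\le2$, rewrites the state and the top symbol. Non-initial names that occur only on its right-hand side are \emph{generated}, and must not have been used earlier in the run. The rules are closed under renaming of non-initial names, and are given by finitely many representatives. The following is a standard summary argument (cf.~\cite{BFQ07,MRT17}).

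\begin{lemma}\label{lem:summ}
The reachable pairs of a state and a top symbol in a name pushdown system are computable, up to renaming.
\end{lemma}
\begin{proof}
Call $(s,\gamma,s')$ a summary if some run leads from state $s$ with stack $\gamma$ to state $s'$ with empty stack. The non-initial names of $s'$ that are absent from $s$ and $\gamma$ are generated by that run. The run can be replayed above any stack and after any past, by renaming its generated names apart.

Hence the summaries form the least set with the following property. Take a rule as above, and summaries $(s_{i-1},\gamma_i,s_i)$ for $1\le i\le j$, such that the names generated in $s_i$ occur neither in the rule nor in $s_1,\dots,s_{i-1}$. Then $(s,\gamma,s_j)$ is a summary. Likewise, the reachable pairs are obtained from the initial pair by passing from $(s,\gamma)$ to $(s_{i-1},\gamma_i)$, given a rule and the first $i-1$ such summaries. Both sets are finite up to renaming, and each closure condition mentions boundedly many names. They can therefore be computed by saturation.\qed
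\end{proof}

\begin{proof}[Theorem~\ref{thm:dec}]
For $k\ge1$, run two copies of the local machine from the same initial process. Silent steps are interleaved. Visible steps are taken together and must be equal. Thus, at each name position, either both variables hold the same name, or both are marked $\star$ and receive the same generated name. If the heights come to differ by more than $k$, the system halts in an overflow state.

Store the two frames at each height in one stack symbol, using a blank if one is missing. \textsc{Child} steps are simultaneous, so one bottom marker serves both copies. Before overflow, each step reads only the top $k+2$ symbols, which we keep in the state. This is a name pushdown system.

Using Lemma~\ref{lem:summ}, try $k=1,2,\dots$ until overflow is unreachable from every initial process. If the drift is bounded, this search ends. The resulting systems represent all pairs of runs with the same history. So (K1) fails iff, in some reachable state, one copy has a visible step and the other is stopped or has an incompatible visible step. This depends only on the state up to renaming, and Lemma~\ref{lem:summ} decides it. We have already seen that (K2) is decidable.

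If all calls in procedure bodies are in tail position, then the depth is at most $2$. For a projectable program, use the tracking in the proof of Theorem~\ref{thm:cons}. The observer is free in a frame iff the corresponding PP frame is not $\nil$, so the depth is determined by the position in the PP run. Between visible steps, that run only unfolds leading calls. Their bodies are not $\nil$, so each unfolding raises the depth by $0$ or $1$. If some $X_i$ were unfolded twice in such a stretch, the unfolding would never end, and the $i$-th parameter of $X$ would be a dummy. Without dummies, the drift is therefore at most the total number of parameters.\qed
\end{proof}

\subsection{Limits of compile-time merging}

Let $L_0,\dots,L_n$ be non-empty context-free languages of non-empty words of labels. Assume that no word in their union is a proper prefix of another. We define a binary program $P(L_0,\dots,L_n)$ with processes $p$ and $q$.

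Take grammars in Greibach normal form without useless symbols~\cite{HU79}, with disjoint sets of nonterminals and start symbols $S_i$. Each nonterminal $A$ becomes a procedure $A(p,q)$. In its body, $p$ uses nested conditionals to choose a production $A\to l\,A_1\cdots A_j$, and the corresponding branch is
\[
p\to q[l];\ \call{A_1}{p,q};\ \dots;\ \call{A_j}{p,q}.
\]
In the main choreography, $p$ chooses $i$ in the same way, and the corresponding branch is
\[
\call{S_i}{p,q};\ q.i\to p.\m{id};\ \call{\m{Loop}}{p,q},\qquad\text{with }\m{Loop}(p,q)=p\to q[z];\call{\m{Loop}}{p,q}.
\]
The program is trim. No view in $V(P)$ ends in $\halt$, no word of $\epp P$ is final, and no procedure has an infinite silent run. All conditionals belong to $p$, so (K1) holds for the histories of $p$. Process $q$ receives the labels of a word of some $L_i$, sends $i$, and then receives $z$ forever. Hence the program is coherent iff the $L_i$ are pairwise disjoint.

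\begin{proof}[Theorem~\ref{thm:pi1}]
By Theorem~\ref{thm:poly}, (K2) is decidable and the violations of (K1) are recursively enumerable. Disjointness of two non-empty context-free languages $K_0$ and $K_1$ is $\Pi^0_1$-hard, by the usual reduction from Post's correspondence problem~\cite{HU79}. With a new end marker $\$$, they are disjoint iff $P(K_0\$,K_1\$)$ is coherent.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:sigma2}]
\emph{Upper bound.}
By Theorem~\ref{thm:epp}, a PP network $N$ realises a binary program $P$ iff $P$ is coherent, every word of $\epp P$ is in $N$, and every final word of $\epp P$ is final in $N$. Membership and finality in $\epp P$ are decidable by Theorem~\ref{thm:poly}. For these words they are also decidable in $N$. No names are created or received along them, so $N$ acts as an ordinary pushdown system. Thus ``$N$ realises $P$'' is $\Pi^0_1$, and the existence of $N$ is $\Sigma^0_2$.

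\smallskip
\emph{The reduction.}
It is $\Sigma^0_2$-complete whether a deterministic Turing machine $M$ halts on only finitely many inputs $n\in\mathbb N$~\cite{S87}. We may assume that $M$ makes more than $n$ steps on input $n$, and that it has a halting state. Represent its configurations as words over an alphabet $\Gamma$, so that the initial and the halting configurations form regular sets. Represent its moves by finitely many rewrite rules $\rho=(u_\rho\to v_\rho)$. At most one rule applies to a configuration, at a unique position, and none applies to a halting one.

Let $\Delta$ consist of $\Gamma$, a letter for each rule, and $\#$. With $x,y,d\in\Gamma^*$, and writing $d^R$ for reversal, define
\begin{align*}
\m{Step}&=\{x\rho y\,\#\,(xv_\rho y)^R\,\#\}, & \m{First}&=\{x\rho y\,\#\mid xu_\rho y\text{ is initial}\},\\
\m{Link}&=\{(xu_\rho y)^R\,\#\,x\rho y\,\#\}, & \m{Last}&=\{d^R\,\#\mid d\text{ is halting}\}.
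\end{align*}
These languages are context-free. For $k\ge1$, put
\[
F_k=\m{Step}^k,\qquad G_k=\m{First}\cdot\m{Link}^{k-1}\cdot\m{Last},\qquad W=\textstyle\bigcup_k(F_k\cap G_k).
\]
Every word of $F_k$ or $G_k$ contains $\#$ exactly $2k$ times. The words of $F_k\cap G_k$ correspond bijectively to the halting computations with $k$ steps. So $W$ is finite if $M$ halts on finitely many inputs. Otherwise, $F_k\cap G_k\neq\emptyset$ for infinitely many $k$.

Take new labels $\$$, $0$, $1$ and $c$. For $t\in\{0,1\}$, let
\begin{align*}
L_t&=\{w\,\$\,t\,c^m\,\$\mid k\ge1,\ w\in F_k,\ m\le k\},\\
L_{2+t}&=\{w\,\$\,t\,c^m\,\$\mid k\ge1,\ w\in G_k,\ m>k\}.
\end{align*}
These are context-free: they result from substituting the four languages above into languages that compare two counters. They are pairwise disjoint, because $w$ determines $k$. Each word ends at its second $\$$, so none is a proper prefix of another. Hence $P_M=P(L_0,\dots,L_3)$ is coherent.

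Process $p$ evaluates every conditional of $P_M$, so its histories are those of the PP behaviour $\pi_p(C_0)$. By Theorem~\ref{thm:epp}, $P_M$ has a PP realisation iff there is a \emph{classifier}. This is a PP behaviour that, for all $i$ and $v\in L_i$, accepts the labels of $v$ from $p$, sends the answer $i$, and then accepts $z$ forever. We show that a classifier exists iff $W$ is finite.

\smallskip
\emph{If $W$ is finite, there is a classifier.}
For $j\in\{0,2\}$, let $\m{Ans}_j$ read any $t\,c^m\,\$$, answer $j+t$, and accept $z$ forever. Let $\m{Fail}$ read labels up to and including the next $\$$, and continue as $\m{Ans}_2$. These are finite-state behaviours, so they can be written as tail-recursive procedures that never return.

In the following branchings, $a$ ranges over $\Gamma$, $b$ over $\Gamma\cup\{\#\}$, and $\rho$ over the rules. Each unlisted label of $\Delta$ leads to $\m{Fail}$, and an unlisted $\$$ leads to $\m{Ans}_2$. For a word $v$, we write $E_v$ for the sequence of calls $E_b$ over its letters.
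\begin{align*}
E_b&=p\&\{b:\nil\}\\
U&=p\&\{a:U;E_a,\quad \#:\nil\}\\
T&=p\&\{a:T;E_a,\quad \rho:U;E_{v_\rho^R}\}\\
Z&=p\&\{a:T;E_a;E_\#;Z,\quad \rho:U;E_{v_\rho^R};E_\#;Z,\quad \$:\m{Ans}_0\}
\end{align*}
Procedure $U$ returns after exactly the words $y\#y^R$, and $T$ after exactly the words $x\rho y\#(xv_\rho y)^R$. So $Z$ accepts every $w\$$ with $w\in\Delta^*$. It continues as $\m{Ans}_0$ if $w\in\m{Step}^*$, and as $\m{Ans}_2$ otherwise. This is correct on $L_0$ and $L_1$. It is wrong on a word of $L_2$ or $L_3$ only if $w\in\m{Step}^*\cap G_k=F_k\cap G_k\subseteq W$.

If $W$ is empty, $Z$ is a classifier. Otherwise, add a procedure for each node of the finite prefix tree of $W\$$, and start at the root. On a label that stays in the tree, a node calls the corresponding child. On a label that leaves the tree, it continues with the behaviour that $Z$ reaches on the same input. The leaf $w\$$, with $w\in F_k\cap G_k$, is a finite-state behaviour that reads $t\,c^m\,\$$, compares $m$ with the constant $k$, answers accordingly, and accepts $z$ forever. The result is a classifier.

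\smallskip
\emph{If there is a classifier, $W$ is finite.}
On the inputs under consideration, a classifier neither receives nor creates names. So the instructions in the behaviours that it reaches come from a finite set. Let $w\in F_k\cap G_k$. For all $t$ and $m$, the classifier must accept $w\,\$\,t\,c^m\,\$$, and must answer $t$ if $m\le k$ and $2+t$ if $m>k$. After reading $w\$$ and unfolding leading calls, it has the form
\[
p\&\{0:B_0,\ 1:B_1,\ \dots\};B\,.
\]
Here $B_0$ and $B_1$ belong to a finite set that is independent of $w$, while $B$ is arbitrary.

Say that $B_t$ \emph{returns} if, on its own, it reads some $c^m$ and then reaches $\nil$ silently. If both $B_0$ and $B_1$ returned, then $B$ would have to respond to $\$$ with both an even and an odd answer. So some $B_t$ does not return. For every $m$, this $B_t$ consumes all of $c^m\$$ itself. The answer is then either sent by $B_t$ or is the first action of $B$. As a function of $m$, the answer is therefore determined by $B_t$ and by which of the four answers, if any, is the first action of $B$. There are finitely many such functions, and each determines $k$. Hence $F_k\cap G_k\neq\emptyset$ for only finitely many $k$, and $W$ is finite.\qed
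\end{proof}

\begin{proof}[Corollary~\ref{cor:noepp}]
Suppose that $\Phi$ is such a function. Then a binary program $P$ has a PP realisation iff $\Phi(P)$ is defined and is a PP network that realises $P$. The first condition is $\Sigma^0_1$. The second is $\Pi^0_1$, by the upper bound above. So the problem is decidable with an oracle for the halting problem, which contradicts its $\Sigma^0_2$-hardness.\qed
\end{proof}

\end{document}
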